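# How many spherical harmonics can the linear FEM Laplacian resolve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many signals, such as maps of the sky, live on a sphere and are known only at $n$ points. One way to filter them is to triangulate the convex hull of the points and to use the eigenvectors of the linear Finite Element Method (FEM) Laplacian as a Fourier basis. For selective filters to respect rotations, the $\ell$-th group of $2\ell+1$ eigenvectors should be aligned with the spherical harmonics of degree $\ell$: on average, most of their energy should lie in that degree. On meshes of size $O(n^{-1/2})$, classical estimates guarantee this up to a degree of order $n^{1/3}$. Counting dimensions forbids it beyond $n^{1/2}$.

We show that the sampling decides between these two exponents. On HEALPix, and on the equiangular sampling triangulated with parallel diagonals, $n^{1/3}$ is the exact order. On the other hand, for every $\delta>0$ and all large $n$, there is a sampling on which the same unmodified method has alignment $1-o(1)$ at every degree up to $n^{1/2-\delta}$. The main step is a construction of periodic Delaunay triangulations of the plane on which linear elements have a dispersion relation that is isotropic to any prescribed order. The results are asymptotic, and the constants are not explicit.

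## 1 Introduction and general background

### 1.1 Introduction

DeepSphere [2, 3] filters spherical signals with polynomials of a sparse graph Laplacian. The work [1] studies how close such filters are to being rotation equivariant, and proposes the linear FEM Laplacian as an alternative suited to any sampling. Its main diagnostic is the alignment of the discrete eigenspaces with the spherical harmonics. For the FEM, this is plotted on HEALPix and on the equiangular sampling [1, Figures 34, 35].

We determine how far in frequency this alignment extends on those samplings, and how much can be gained by moving the sample points and changing nothing else.

The paper is organized as follows. Chapter 2 reviews earlier results and relates the FEM on the sphere to dispersion relations in the plane. Chapter 3 proves the $n^{1/3}$ barrier (Theorem 3.1). Chapter 4 constructs the isotropic periodic meshes (Theorem 4.1). Chapter 5 places them on the sphere and reaches degree $n^{1/2-\delta}$ (Theorem 5.1).

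### 1.2 The linear FEM Laplacian and its alignment

**Spherical harmonics.** Let $H=-\Delta_{\mathbb S^2}$. Let $\mathcal H_\ell$ be its eigenspace for the eigenvalue $\ell(\ell+1)$, and $P_\ell$ the orthogonal projection onto it. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_S$ for the $L^2$ norm on a set $S$.

**Finite elements.** Take $n$ points of $\mathbb S^2$ whose convex hull has the origin in its interior, and triangulate the boundary of the hull. Let $V_h$ be the space of continuous piecewise linear functions, carried to the sphere by radial projection, and let $I$ denote nodal interpolation. The problem $\mathbf A\mathbf f=\lambda\mathbf B\mathbf f$ of [1, eq. (43)] reads
$$\langle\nabla u,\nabla\chi\rangle=\lambda\langle u,\chi\rangle\qquad\forall\chi\in V_h .$$
Let $\lambda_0\le\dots\le\lambda_{n-1}$ be its eigenvalues and $(u_i)$ any corresponding orthonormal eigenbasis.

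**Alignment.** The $\ell$-th *cluster* consists of the indices $\ell^2\le i<(\ell+1)^2$. Its *alignment* is
$$\alpha_\ell=\frac1{2\ell+1}\sum_{i=\ell^2}^{\ell^2+2\ell}\|P_\ell u_i\|^2 .$$
This is the quantity plotted in [1], with the exact harmonic transform in place of a discrete one. Borrowing the 80% threshold used there, we call *resolved bandwidth* the largest $L$ such that $\alpha_\ell\ge0.8$ for all $\ell\le L$. It is always less than $\sqrt n$.

## 2 Discrete Laplacians and their dispersion

### 2.1 Earlier results

Kobayashi and Tsuchiya [5] prove that $\|f-If\|_{H^1(T)}\le CR|f|_{H^2(T)}$ on every plane triangle $T$ of circumradius $R\le1$, whatever its shape. By scaling and radial projection, if all faces have circumradius $O(h)$, then on each of them
$$\|f-If\|_T+h\|\nabla(f-If)\|_T\le Ch^2\|f\|_{H^2(T)}.\tag{1}$$
The Galerkin approximation of $(1+H)^{-1}$ then has error $O(h^2)$ in operator norm. The spectral gaps of $(1+H)^{-1}$ are of order $\ell^{-3}$. Standard perturbation theory (Babuška and Osborn [6]; for surfaces, Bonito et al. [7]) therefore gives, for $h\ell$ small and $i$ in the $\ell$-th cluster,
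$$\lambda_i=\ell(\ell+1)+O(h^2\ell^4),\qquad 1-\alpha_\ell\le C(h^2\ell^3)^2.\tag{2}$$
When $h\asymp n^{-1/2}$, the resolved bandwidth is thus at least $cn^{1/3}$. This is the spectral form of the pollution condition of Ihlenburg and Babuška [8]. We know of no published proof of a larger exponent for linear elements on the sphere.

Christ et al. [9] proposed irregular lattices as a way to restore rotational symmetry. Völler et al. [10] optimize spherical lattices numerically for the same purpose, and Allaire and Yamada [11] optimize the leading dispersive term of periodic media.

### 2.2 Periodic meshes

A *periodic mesh* is a $\mathbb Z^2$-invariant triangulation of the plane, with vertices $m+b_j$ for $m\in\mathbb Z^2$ and $1\le j\le J$. Fix a constant metric $g$. The mesh is *strictly Delaunay* if the closed circumdisc of each triangle contains no other vertex. Equivalently, the two angles opposite each edge sum to less than $\pi$.

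Write $e_\xi(x)=e^{i\xi\cdot x}$, and call $u$ a *Bloch function* if $e_{-\xi}u$ is periodic. The *dispersion relation* $\lambda(\xi)$ is the least Rayleigh quotient, over one period, of a continuous piecewise linear Bloch function.

At $\xi=0$ this is a simple eigenvalue of a matrix pencil. So $\lambda$ is analytic near $0$, and its Taylor coefficients are rational functions of $g$ and the $b_j$. It is even, it is at least $|\xi|_g^2$ near $0$, and testing with $Ie_\xi$ gives
$$\lambda(\xi)=|\xi|_g^2+q_4(\xi)+q_6(\xi)+\cdots,$$
where $q_d$ is a form of degree $d$.

Write the nodal values of the eigenfunction as $e_\xi(m+b_j)w_j(\xi)$, with $w_1=1$. Then $w_j(-\xi)=\overline{w_j(\xi)}$. Affine functions are discrete harmonic, and periodic discrete harmonic functions are constant, so $w_j=1+O(|\xi|^2)$.

### 2.3 Locally periodic meshes on the sphere

We now use these data to build approximate eigenfunctions, as in Bloch wave homogenization [12].

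Work in a smooth chart of the sphere with metric $g(x)$. Suppose we are given periodic meshes of one combinatorial type, with $b_j(x)$ smooth in $x$. Let $q_d(x,\xi)$ and $w_j(x,\xi)$ be their data in the metric $g(x)$. Suppose that the triangulation of the sphere locally has this combinatorial type, with vertices $x_j=x+hb_j(x)$, where $x$ ranges over a translate of $h\mathbb Z^2$. We call each such $x$ a *cell*.

Fix an even $p\ge4$. Let $W_j(x,\cdot)$ be the Taylor polynomial of degree $p$ of $w_j(x,\cdot)$, and let $D=-i\nabla$. Define $\mathcal Jf$ by the nodal values
$$\mathcal Jf(x_j)=\big(W_j(x,hD)f\big)(x_j).$$
Let $\mathcal L=H+\sum_{d=4,6,\dots,p}h^{d-2}\mathcal L_d$, where $\mathcal L_d$ is any fixed differential operator with principal symbol $q_d$ and $\mathcal L_d1=0$. Set
$$r(f,\chi)=\langle\nabla\mathcal Jf,\nabla\chi\rangle-\langle\mathcal J\mathcal Lf,\chi\rangle,\qquad [f]_S^2=\sum_{m\le2p+2}\ell^{-2m}\|\nabla^mf\|_S^2 .$$

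**Proposition 1.** *Let $1\le\ell\le1/h$. For $\chi\in V_h$, let $\chi_x$ keep only the nodal values of $\chi$ in the cell $x$. Let $B$ be the ball of radius $Ch$ about $x$. Then, uniformly on compact subsets of the chart,*
$$|r(f,\chi_x)|\le C\big(h\ell^2+h^{p-1}\ell^{p+1}\big)\,[f]_B\,\big(\|\chi\|_B+\ell^{-1}\|\nabla\chi\|_B\big).$$

*Proof.* Parametrize each triangle over a reference triangle. The pulled-back metric, divided by $h^2$, is smooth in $(x,h)$ up to $h=0$. Hence so are the entries of $\mathbf A$ and $h^{-2}\mathbf B$, and at $h=0$ they are those of the flat periodic mesh. If $\phi_j$ is the hat function at $x_j$, Taylor's formula gives
$$r(f,\phi_j)=\sum_{1\le|\alpha|\le p}c_{j\alpha}(x,h)\,h^{|\alpha|}\partial^\alpha f(x)+O\Big(\sum_{p<m\le2p}h^m\sup_B|\partial^mf|\Big),\tag{3}$$
with smooth coefficients. In the flat periodic problem, the residual of $e_\xi$ is $O(|\xi|^{p+1})$ by the eigenvalue equation. So that residual vanishes on polynomials of degree at most $p$, which means $c_{j\alpha}(x,0)=0$.

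By the Sobolev inequality, $\sup_B|\partial^mf|\le Ch^{-1}\ell^m[f]_B$ for $m\le2p$. Also $|\chi(x_j)|\le Ch^{-1}\|\chi\|_B$. These bounds handle everything in (3) except the leading part of the terms with $|\alpha|=1$, which has the form $h^2\beta_j(x)\cdot\nabla f(x)$.

For fixed smooth $f$ and compactly supported $\varphi$, as $h\to0$,
$$r(f,I\varphi)\to\langle\nabla f,\nabla\varphi\rangle-\langle Hf,\varphi\rangle=0.$$
By (3), the same limit equals $\int\varphi\sum_j\beta_j\cdot\nabla f\,dx$. Hence $\sum_j\beta_j=0$.

In the remaining term we may therefore replace $\chi(x_j)$ by $\chi(x_j)-\chi(x_1)$, which is $O(\|\nabla\chi\|_B)$. The contribution is at most $Ch\ell[f]_B\|\nabla\chi\|_B$. ∎

*Remark.* Three sample points lie on a face of the convex hull exactly when their circumscribed cap has no sample point in its interior. After rescaling by $1/h$, small caps converge to discs of the metric $g(x)$. So if the periodic meshes are strictly Delaunay, the convex hull has their combinatorial type on compact subsets of the chart, for small $h$.

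## 3 Structured sampling schemes

In this chapter we show that (2) gives the right exponent for the usual samplings.

**Definition 3.1.** A sequence of triangulated samplings, with $n\asymp h^{-2}$ and circumradii $O(h)$, is *structured* if the following holds. Countably many connected real-analytic charts cover the sphere up to a null set, and on each compact subset of a chart, for small $h$, the triangulation is a translate of the grid $h\mathbb Z^2$ with edges $(h,0)$, $(0,h)$, $(h,h)$.

**The equiangular sampling.** Away from the poles its convex hull has quadrilateral faces. If they are cut by parallel diagonals, the scheme is structured.

**HEALPix.** Let $h=1/N_{side}$ and $z=\cos\theta$. Every cap of radius $Ch$ contains a pixel center. By [4], the centers are images of translates of $h\mathbb Z^2$ under
$$(z,\phi)=\big(\tfrac23(s+t),\tfrac\pi4(s-t)\big)\quad\text{and}\quad(z,\phi)=\big(\pm(1-\tfrac{s^2}3),\tfrac{\pi t}{2s}\big),$$
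in the equatorial belt and in the polar caps respectively. A plane lattice with no orthogonal basis has a strictly Delaunay triangulation, which is the above grid in a suitable basis. By the Remark, it suffices to check that $g(u,v)$ does not vanish identically for any basis $u,v$ of $\mathbb Z^2$, where $g=dz^2/(1-z^2)+(1-z^2)d\phi^2$.

- In the belt, identical vanishing forces $dz(u)dz(v)=d\phi(u)d\phi(v)=0$. Then $u,v$ are multiples of $(1,1)$ and $(1,-1)$ in some order, and are not a basis.
- In the caps, for fixed $s$, we have $g(u,v)=Au_1v_1+B(u_2-u_1t/s)(v_2-v_1t/s)$ with $A,B>0$. The coefficient of $t^2$ forces $u_1v_1=0$. What remains is a product of nonzero polynomials.

So HEALPix is structured.

**Theorem 3.1.** *The resolved bandwidth of a structured scheme is of exact order $n^{1/3}$. Moreover, if $L/n^{1/3}\to\infty$ and $L/n^{1/2}\to0$, then*
$$\frac1L\sum_{\ell\le L}\alpha_\ell\to0 .$$

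### 3.1 Proof of the loss of alignment

We first show that curvature prevents the dispersion from being the same everywhere.

**Proposition 2.** *In each chart of Definition 3.1, and for each $\tau\in\mathbb R$, the set of unit covectors $(x,\xi)$ with $q_4(x,\xi)=\tau$ has measure zero.*

*Proof.* Let $e_1+e_2+e_3=0$ be the edges of a grid triangle, and put $t_i=\xi\cdot e_i$. Per unit area, the mass symbol is $\frac12+\frac16\sum\cos t_i$. The stiffness symbol is $\sum c_i(2-2\cos t_i)$, with real $c_i$ satisfying $\sum c_it_i^2=|\xi|_g^2$. Hence
$$12q_4=|\xi|_g^2\sum t_i^2-\sum c_it_i^4 .$$

If the set had positive measure, analyticity would give $q_4=\tau|\xi|_g^4$ throughout the chart. Fix $x$ and use orthonormal coordinates. Substitute $\xi=(1,\sqrt{-1})$, so that $t_i$ is $e_i$ viewed as a complex number. This gives $\sum c_ie_i^2=\sum c_ie_i^4=0$. Thus $c_ie_i^2=\sigma(e_j^2-e_k^2)$ for some $\sigma\ne0$ and cyclic $(i,j,k)$. Multiplying by $\bar e_i/e_i$,
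$$c_i|e_i|^2/\sigma=|e_j|^2-|e_k|^2-(\bar e_je_k-e_j\bar e_k).$$
These three numbers are real multiples of $1/\sigma$ and have the same nonzero imaginary part. So they are equal. Their real parts sum to zero, so the triangle is equilateral.

For an equilateral triangle of side $a$, the formula gives $q_4=a^2|\xi|_g^4/16$. So $a$ does not depend on $x$, and $g(x)$ is constant. This is impossible, because the sphere is not flat. ∎

We detect this variation with harmonics concentrated on great circles, in the spirit of Weinstein's analysis of eigenvalue clusters [13].

*Proof of Theorem 3.1.* The lower bound on the bandwidth is (2). The upper bound follows from the second assertion, applied along subsequences.

Put $K=h^2L^3\to\infty$. By (2), the lengths of the eigenvalue intervals spanned by the clusters $\ell\le L$ sum to $O(L^2)$. So all but $o(L)$ degrees satisfy $\ell\ge K^{-1/16}L$ and have cluster length at most $K^{1/2}L$. For these degrees, both $\ell$ and the cluster length are $o(h^2\ell^4)$. It suffices to show that every sequence of such degrees has a subsequence along which $\alpha_\ell\to0$.

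Let $\lambda$ be an eigenvalue of the cluster and $\Pi$ the projection onto the cluster. By (2), we may assume that $(\lambda-\ell(\ell+1))/(h^2\ell^4)\to\tau$. For $R\in SO(3)$, let $f=f_R$ be the normalized harmonic $c_\ell\sin^\ell\theta\,e^{i\ell\phi}$ rotated by $R$. By Schur's lemma,
$$\alpha_\ell=\int_{SO(3)}\langle f_R,\Pi f_R\rangle\,dR.\tag{4}$$
The measure $|f|^2dx$ tends to the uniform measure on a great circle $\Gamma$.

In a chart, let $q$ be a smooth function that equals, along $\Gamma$, the value of $q_4$ at the unit tangent covector. Let $\varphi$ be smooth and compactly supported in the chart. Take $p=4$. There is one vertex per cell, so $\mathcal J=I$. Differentiating the explicit function $f$ gives
$$(\mathcal L-\lambda)(\varphi f)=h^2\ell^4\big((q-\tau)\varphi f+o(1)\big)\quad\text{in }L^2 .$$
The left side has $H^2$ norm $O(h^2\ell^6)$, so by (1) interpolation changes it by $o(h^2\ell^4)$.

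Proposition 1, summed over cells, gives $r(\varphi f,\Pi f)=o(h^2\ell^4)$. Since the cluster is short,
$$\langle\nabla I(\varphi f),\nabla\Pi f\rangle-\lambda\langle I(\varphi f),\Pi f\rangle=o(h^2\ell^4).$$
Together these estimates show that $\langle(q-\tau)\varphi f,\Pi f\rangle\to0$.

By Proposition 2 and Fubini's theorem, for almost every $R$, almost every point of $\Gamma$ lies in a chart and has $q\ne\tau$. Finite sums $\psi$ of functions $(q-\tau)\varphi$ then approximate $1$ in $L^2(\Gamma)$, and
$$\limsup\,\langle f,\Pi f\rangle\le\lim\|(1-\psi)f\|=\|1-\psi\|_{L^2(\Gamma)} .$$
Hence $\langle f_R,\Pi f_R\rangle\to0$ for almost every $R$. Dominated convergence in (4) finishes the proof. ∎

## 4 Periodic meshes with isotropic dispersion

To escape Proposition 2, we need meshes whose dispersion is isotropic and stays the same when the metric varies. We obtain them by using many vertices per cell.

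**Theorem 4.1.** *For every even $p\ge8$ there are a real polynomial $\Lambda(s)=s+O(s^2)$ of degree at most $p/2$, a nonempty open set $\mathcal G$ of constant metrics, and periodic meshes of one combinatorial type depending smoothly on $g\in\mathcal G$, such that each mesh is strictly Delaunay for $g$ and*
$$\lambda(\xi)=\Lambda(|\xi|_g^2)+O(|\xi|^{p+2}).$$

The meshes will be very fine except in small elliptic holes, each triangulated as a fan. Single holes control $q_4$ and $q_6$, and interactions between holes control the higher terms. We compute these with the Green function method of Korringa, Kohn and Rostoker [14]. The idea of superposing one-dimensional oscillations in several directions goes back to Nash [15]. Until the last step, the metric is Euclidean.

### 4.1 One hole

Let $\mathcal D$ be the space of real distributions in $H^{-1}(\mathbb R^2)$ that are supported in the closed unit disc and annihilate affine functions. They satisfy $\hat\mu(\zeta)=O(|\zeta|^2)$, so the forms
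$$(\mu,\nu)_m=\frac1{4\pi^2}\int\frac{\hat\mu(\zeta)\hat\nu(-\zeta)}{|\zeta|^{2m}}\,d\zeta,\qquad m=1,2,$$
are bounded, and the first makes $\mathcal D$ a Hilbert space. Their kernels are $-\frac1{2\pi}\log|x-y|$ and $\frac1{8\pi}|x-y|^2\log|x-y|$. We extend both forms complex-bilinearly.

Given a closed subspace $\mathcal M\subset\mathcal D$ and a smooth $f$, define $\mu[f]\in\mathcal M$ by $(\mu[f],\nu)_1=\nu(f)$ for all $\nu\in\mathcal M$. Put $\mu_m^\xi=\mu[(\xi\cdot x)^m/m!]$ and
$$\mathcal C(\xi,\eta)=(\mu_2^\xi,\mu_2^\eta)_1,\qquad Q_4(\xi)=\mathcal C(\xi,\xi),$$
$$Q_6(\xi)=(\mu_3^\xi,\mu_3^\xi)_1-2(\mu_2^\xi,\mu_4^\xi)_1-|\xi|^2(\mu_2^\xi,\mu_2^\xi)_2 .$$
For even $d\ge8$, let $Q_d$ be the part of degree $d$ in the Taylor series of
$$\frac{\mathcal C\big(\xi,\xi+(1,0)\big)^2}{1+2\xi_1}.$$
Call a form of even degree $d$ *full* if, on the unit circle, its Fourier coefficients of orders $0,\pm2,\dots,\pm d$ are all nonzero.

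A *hole* is an ellipse $O=\{x_1^2+x_2^2/t^2\le1\}$, with $0<t\le1$, together with an apex $(z,0)$, where $|z|<1$. A function is *conical* on $O$ if it is a constant plus a function positively homogeneous of degree one about the apex. The conical functions form a closed subspace of $H^1(O)$ that contains the affine functions. Let $\mathcal M_{z,t}\subset\mathcal D$ be its annihilator.

**Proposition 3.** *There is a $z$, and there are values of $t$ arbitrarily close to $1$, for which the forms $Q_4,Q_6,\dots,Q_p$ of $\mathcal M_{z,t}$ are all full.*

*Proof.* First let $\mathcal M_*$ consist of the elements of $\mathcal D$ supported on $[-1,1]\times\{0\}$. Let $T_m$ be the Chebyshev polynomials. For $m\ge1$, the measure $2mT_m(x)\,dx/\sqrt{1-x^2}$ has potential $T_m$ on the segment. So for polynomials with Chebyshev coefficients $f_m$ and $f'_m$ on the segment,
$$(\mu[f],\mu[f'])_1=\pi\sum_{m\ge2}mf_mf'_m .$$
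Modulo affine functions, $x^2/2=T_2/4$, $x^3/6=T_3/24$ and $x^4/24=T_4/192+T_2/48$. Hence $\mathcal C=\frac\pi8\xi_1^2\eta_1^2$ and, for some $c>0$,
$$Q_4=\tfrac\pi8\xi_1^4,\qquad Q_6=-\tfrac\pi{64}\xi_1^6-c|\xi|^2\xi_1^4,\qquad Q_d=\big(\tfrac\pi8\big)^22^{d-8}\xi_1^d\quad(d\ge8).$$
These forms are full, because $\cos^d\theta$ has positive Fourier coefficients of orders $0,\pm2,\dots,\pm d$.

As $t\downarrow0$, the spaces $\mathcal M_{z,t}$ decrease to
$$\mathcal M_{z,0}=\{\mu\in\mathcal M_*:\ \mu((z-x_1)_+)=0\}.$$
As $z\to-1$, the spaces $\mathcal M_{z,0}$ eventually contain each element of $\mathcal M_*$ supported away from the left endpoint. Such elements are dense in $\mathcal M_*$, by dilation. In both limits the orthogonal projections converge strongly, so the vectors $\mu[f]$ and the forms $Q_d$ converge. Fix $z$ such that the forms of $\mathcal M_{z,0}$ are full.

The space $\mathcal M_{z,t}$ is the image of $\mathcal M_{z,1}$ under $\operatorname{diag}(1,t)$. Pulled back to $\mathcal M_{z,1}$, the two forms have symbols $t^{-1}(\zeta_1^2+\zeta_2^2/t^2)^{-m}$, which depend analytically on $t>0$. So each relevant Fourier coefficient is analytic in $t$ and has a nonzero limit at $0$. Its zeros are therefore isolated. ∎

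Fix such a hole, with $t$ close to $1$. The image of $\partial O$ under inversion about the apex is then strictly convex, since for $t=1$ it is a circle.

### 4.2 Many holes

Let $R_1,\dots,R_{p+1}$ be rotations such that the vectors $R_a(1,0)$ are rational and pairwise nonparallel. Choose $\kappa>0$ such that $k_a=\kappa R_a(1,0)\in2\pi\mathbb Z^2$ for all $a$. Let $\gamma_1,\dots,\gamma_{p+1}$ be positive trigonometric polynomials in one variable, which we call *profiles*.

For a large integer $N$, put $\varepsilon=e^{-N}$. For each $a$ and each $y\in N^{-1}\big(\mathbb Z^2+(\frac a{p+1},0)\big)$, place the hole
$$y+\varepsilon\,\gamma_a(k_a\cdot y)^{1/4}R_aO .$$
Let $\lambda_N(\xi)$ be the least Rayleigh quotient among all $H^1$ Bloch functions that are conical on every hole. With a bar denoting the mean, define
$$m_4(\gamma)=\bar\gamma,\qquad m_6(\gamma)=\overline{\gamma^{3/2}},\qquad m_d(\gamma)=\sum_{j\ne0}|\hat\gamma(j)|^2j^{6-d}\quad(d\ge8),$$
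and the scale factors
$$\sigma_4=N^2\varepsilon^4,\qquad\sigma_6=N^2\varepsilon^6,\qquad\sigma_d=-N^4\varepsilon^8\kappa^{6-d}\quad(d\ge8).$$

**Proposition 4.** *For large $N$, the function $\lambda_N$ is analytic near $0$. For $d=4,6,\dots,p$, its Taylor term $q_d$ satisfies*
$$q_d/\sigma_d\longrightarrow\Theta_d:=\sum_am_d(\gamma_a)\,Q_d\circ R_a^{-1}\qquad(N\to\infty),$$
*uniformly over compact finite-dimensional families of profiles.*

*Proof.* **The equation for $\lambda_N$.** For complex $|\xi|\le\frac12$ and $|\lambda|\le1$, set
$$G(x)=\sum_{k\in2\pi\mathbb Z^2\setminus0}\frac{e_{\xi+k}(x)}{(\xi+k)\cdot(\xi+k)-\lambda}.$$
Then $(-\Delta-\lambda)G=\sum_{m\in\mathbb Z^2}e_\xi(m)\delta_m-e_\xi$. By elliptic regularity, $G$ is smooth off $\mathbb Z^2$. Near $0$ it equals $-\frac1{2\pi}J_0(\sqrt\lambda|x|)\log|x|$ plus a smooth function. Everything is holomorphic in $(\xi,\lambda)$, and the estimates below are uniform in these variables.

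Number the holes of one period by $j$, with centers $y_j$, scales $\varepsilon_j$ and types $a_j$. On the direct sum of their annihilator spaces, consider the problem
$$\nu(G*\mu)=\nu(e_\xi)\quad\forall\nu,\qquad\text{and put}\quad F(\xi,\lambda)=\mu(e_{-\xi}).\tag{5}$$
Let $\xi$ be real. If $\mu$ solves (5), then $u=e_\xi-G*\mu$ is a nonzero Bloch function that is conical on every hole. If moreover
$$\lambda=\xi\cdot\xi+F(\xi,\lambda),\tag{6}$$
then $(-\Delta-\lambda)u$ is the Bloch extension of $-\mu$, which annihilates all admissible test functions. So $\lambda$ is an eigenvalue. It is the lowest one, because the second is at least $(2\pi-\frac12)^2$.

**Expansion of $F$.** Rescale each hole to $O$. This preserves $(\cdot,\cdot)_1$. Note that $\nu\otimes\mu$ annihilates polynomials of degree at most $3$. The $j$-th diagonal block of the form in (5) is therefore
$$(\cdot,\cdot)_1+\lambda\varepsilon_j^2(\cdot,\cdot)_2+O(\varepsilon^4|\log\varepsilon|).$$
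The centers are $c/N$-separated, so the off-diagonal part has norm $O(\varepsilon^4N^C)$. The right side of (5) has norm $O(\varepsilon^2)$ on each hole. Hence (5) is solved by a Neumann series.

On $O$ we have $\mu[e_{\pm\xi}]=-\mu_2^\xi\mp i\mu_3^\xi+\mu_4^\xi+\cdots$. Terms of odd degree in $\xi$ cancel in the two symmetric forms. So when $\lambda=\xi\cdot\xi$, the $j$-th diagonal block contributes to $F$ the quantity
$$(\varepsilon_j^4Q_4+\varepsilon_j^6Q_6)(R_{a_j}^{-1}\xi)+O(\varepsilon^8N).$$

Put $\mathcal C_a(\xi,\eta)=\mathcal C(R_a^{-1}\xi,R_a^{-1}\eta)$. To leading order, the distribution $\mu[e_\xi]$ of the $j$-th hole acts on a smooth $\varphi$ as $\varepsilon_j^4e_\xi(y_j)\,\mathcal C_{a_j}(\xi,D)\varphi(y_j)$. So the term of first order in the off-diagonal part is
$$-\sum_{i\ne j}\varepsilon_i^4\varepsilon_j^4\,\Phi_{a_ia_j}(y_i-y_j)+O(\varepsilon^9N^C),$$
where, again for $\lambda=\xi\cdot\xi$,
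$$\Phi_{aa'}=\sum_{k\ne0}\frac{\mathcal C_a(\xi,\xi+k)\,\mathcal C_{a'}(\xi,\xi+k)}{|k|^2+2k\cdot\xi}\,e_k .$$
This distribution is smooth off $\mathbb Z^2$. The later terms of the Neumann series are $O(\varepsilon^{12}N^C)$.

In particular $F=O(\varepsilon^4N^C)$. By Rouché's theorem, (6) has a unique solution, which is holomorphic in $\xi$ and equals $\xi\cdot\xi+O(\varepsilon^4N^C)$. The part of $F$ that depends on $\lambda$ is $O(\varepsilon^6N^C)$, so replacing $\lambda$ by $\xi\cdot\xi$ in $F$ costs $O(\varepsilon^{10}N^C)$. There are $O(N^2)$ holes, and we obtain
$$\lambda_N=\xi\cdot\xi+\sum_j(\varepsilon_j^4Q_4+\varepsilon_j^6Q_6)(R_{a_j}^{-1}\xi)-\sum_{i\ne j}\varepsilon_i^4\varepsilon_j^4\Phi_{a_ia_j}(y_i-y_j)+O(\varepsilon^8N^3).\tag{7}$$

**Taylor coefficients.** By Cauchy's estimates we may take Taylor coefficients in (7). The double sum is $O(\varepsilon^8N^C)$. So for $d=4,6$ the first sum dominates, and after division by $\sigma_d$ it is a Riemann sum for $\Theta_d$.

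For $d\ge8$ the first sum contributes nothing, and the remainder is $o(|\sigma_d|)$. The part $\Phi^{(d)}_{aa'}$ of degree $d$ in $\xi$ has Fourier coefficients given by a smooth homogeneous function of $k$, of degree $6-d\le-2$. It is therefore a function with at most a logarithmic singularity. So the degree $d$ part of the double sum, divided by $N^4\varepsilon^8$, converges to
$$\sum_{a,a'}\iint\gamma_a(k_a\cdot x)\,\gamma_{a'}(k_{a'}\cdot y)\,\Phi^{(d)}_{aa'}(x-y)\,dx\,dy,$$
where the integrals are over one period. The terms with $a\ne a'$ vanish, because $k_a$ and $k_{a'}$ are not parallel and $\Phi_{aa'}$ has mean zero. The Fourier coefficient of $\Phi^{(d)}_{aa}$ at $jk_a$ is $(j\kappa)^{6-d}Q_d\circ R_a^{-1}$. This gives the claimed limit. ∎

### 4.3 Putting it together

*Proof of Theorem 4.1.* **Step 1: choice of the profiles.** Let $\gamma_0(\theta)=2p+\sum_{j=1}^{p-1}\cos j\theta$. Up to constant factors, the gradients of $m_4$, $m_6$ and $m_d$ ($d\ge8$) at $\gamma_0$ are
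$$1,\qquad\sqrt{\gamma_0},\qquad\sum_{j=1}^{p-1}j^{6-d}\cos j\theta .$$
The functions of the last kind have mean zero and are independent by a Vandermonde determinant. The function $\sqrt{\gamma_0}$ is not a trigonometric polynomial, because $\gamma_0$ has odd degree. So all the gradients are independent, and $(m_4,\dots,m_p)$ is a local diffeomorphism on some finite-dimensional family of profiles through $\gamma_0$.

Take first for $R_a$ the rotation by $\pi a/(p+1)$. Since $Q_d$ is full, the forms $Q_d\circ R_a^{-1}$ span all forms of degree $d$. Their sum is a multiple of $|\xi|^d$. Thus $\Theta=(\Theta_4,\dots,\Theta_p)$ is a submersion at $(\gamma_0,\dots,\gamma_0)$, and its value $s^*$ there is isotropic.

Now replace the $R_a$ by nearby rational rotations. By the implicit function theorem, there are profiles $\gamma_a(s)$, continuous in $s$ on a small ball $|s-s^*|\le r_0$, for which $\Theta=s$. We take $r_0$ so small that the ratios $\gamma_a(s)/\gamma_a(s^*)$ are close to $1$. By Proposition 4, we can fix $N$ so that $(q_d/\sigma_d)_d$ is within $r_0/4$ of $s$ throughout the ball.

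**Step 2: choice of the points.** Near each hole, use the affine complex coordinate in which the hole for $s=s^*$ is the unit disc. For general $s$, the hole is a concentric disc of radius $\varrho$ close to $1$. For a large integer $M$, take the points
$$\exp\Big(\frac{2\pi}M\big(im+e^{i\pi/6}m'\big)\Big),\qquad m\in\mathbb Z,\quad m'=0,1,2,\dots,$$
of modulus at most $4$. They form nearly equilateral triangles. Move them by a radial diffeomorphism that sends radius $1$ to radius $\varrho$, is the identity beyond radius $2$, is $C^1$-close to the identity, and depends continuously on $\varrho$. Add the apex, and join it to the $M$ points on the boundary of the hole.

Fill the rest of the plane with a periodic $O(1/M)$-dense set that does not depend on $s$. Perturb the points beyond radius $3$ slightly and generically, and use the Delaunay triangulation there.

For large $M$, the resulting mesh is strictly Delaunay for every $s$:

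- The triangles around the holes are acute, since $t$ and $\varrho$ are close to $1$.
- An edge on the boundary of a fan faces one acute angle and one angle of size $O(1/M)$.
- Inversion about the apex turns the circumcircles of the fan into lines. The condition for the edges through the apex then becomes the strict convexity noted after Proposition 3.

The combinatorial type does not depend on $s$, and the vertices depend continuously on $s$. The circumradii are bounded independently of $M$, and they are $O(1/M)$ outside the fans.

**Step 3: convergence.** Let $M\to\infty$ and $s_M\to s$. We claim that the Taylor coefficients of the dispersion relations of these meshes converge to those of $\lambda_N$ at the parameter $s$.

First let $\xi$ be real. Finite element functions are conical on the fans, so their weak $H^1$ limits are conical on the holes. Hence the lower limit of the least Rayleigh quotients is at least $\lambda_N(\xi)$.

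Conversely, consider the Bloch functions that are conical, with a smooth angular profile, on a neighborhood of each hole, and smooth elsewhere. They are dense among the admissible functions. Indeed, after subtracting a cutoff of its conical extension, an admissible function vanishes on the hole, and both parts can then be smoothed. Translate such a function slightly near each hole so that the apexes match, and interpolate it. The interpolants converge in $H^1$: outside the fans by (1), and on the fans because the gradient error is $O(1/M)$. So the least Rayleigh quotients converge to $\lambda_N(\xi)$.

Now write piecewise linear Bloch functions as $I(e_\xi v)$, with $v$ periodic and piecewise linear. The estimate of [5] gives $\|I(e_\xi v)-v\|_{H^1}\le C|\xi|\,\|v\|_{H^1}$ over one period, for small complex $\xi$ and uniformly in $M$. At $\xi=0$ the second eigenvalue is at least $4\pi^2$. So the lowest eigenvalue extends holomorphically, with modulus at most $1$, to a complex ball independent of $M$. Vitali's theorem proves the claim.

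By compactness, we can fix $M$ so that the normalized coefficients $(q_d/\sigma_d)_d$ of the mesh are within $r_0/2$ of $s$ throughout the ball.

**Step 4: varying the metric.** For $g$ close to the Euclidean metric, the same meshes are strictly Delaunay for $g$. Compute $q_d$ in the metric $g$, and put
$$\Psi_g(s)=\big(q_d(g^{1/2}\,\cdot)/\sigma_d\big)_d .$$
This map is continuous, and $|\Psi_g(s)-s|\le r_0$ on the ball. Brouwer's theorem, applied to $s\mapsto s^*+s-\Psi_g(s)$, gives a solution of $\Psi_g(s)=s^*$. The corresponding mesh has $\lambda=\Lambda(|\xi|_g^2)+O(|\xi|^{p+2})$, with a polynomial $\Lambda$ that does not depend on $g$.

Consider the tuples $(g,b_1,\dots,b_J)$ that give a strictly Delaunay mesh of this combinatorial type with this expansion. They form a semialgebraic set, whose projection contains an open set of metrics. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is smooth on a dense open subset [16]. This gives $\mathcal G$ and the smooth family. ∎

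## 5 A nearly optimal sampling of the sphere

For a kernel $k$, write $\Omega_kf=\sum_ik(\lambda_i)\langle f,u_i\rangle u_i$ for the FEM filter.

**Theorem 5.1.** *For every $\delta>0$ there is a constant $C$ such that, for all large $n$, some sampling of $n$ points satisfies*
$$1-\alpha_\ell\le C(\ell^2/n)^{1/4}\log n\qquad\text{for all }1\le\ell\le n^{1/2-\delta},$$
*for every triangulation of its convex hull.*

*The same bound holds for the mean equivariance error $\mathbb E\|R\Omega_kf-\Omega_kRf\|^2$. Here $R$ is any rotation, $f$ is uniform on the unit sphere of $\mathcal H_\ell$, and $k$ is any kernel with $|k|\le1$ and $|k(\lambda)-k(\lambda')|\le|\sqrt\lambda-\sqrt{\lambda'}|$.*

### 5.1 The sampling

Apply Theorem 4.1 with $(p-2)\delta\ge\frac12$. For large $n$, $h\asymp n^{-1/2}$ and $\ell\le n^{1/2-\delta}$, we then have $h^{p-1}\ell^{p+1}\le h\ell^2$.

Normal coordinates composed with a linear map give, around every point, a chart whose metric $g(x)$ stays in a compact subset of $\mathcal G$. Cut the sphere into finitely many geodesic triangles, each compactly contained in such a chart. We call their edges *seams*. In each triangle, keep those points
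$$x+h\,b_j(g(x)),\qquad x\in h\mathbb Z^2,$$
that lie in its interior. Choose $h\asymp n^{-1/2}$ so that this gives at most $n$ points, and put the remaining points on the seams.

Every cap of radius $Ch$ contains a sample point, so all circumradii are $O(h)$. By the Remark of Section 2.3, the convex hull has the periodic combinatorial type at distance more than $C_0h$ from the seams.

Put $\mathcal L=h^{-2}\Lambda(h^2H)$. Define $\mathcal Jf$ as in Section 2.3 on the cells farther than $2C_0h$ from the seams, and by the values of $f$ at all other vertices. The constant $C_0$ is large compared with the size of a cell. Let $S\subset S'$ be neighborhoods of the seams, of widths $4C_0h$ and $5C_0h$. Put
$$\mathcal N(\chi)=\|\chi\|_S+h\|\nabla\chi\|_S,\qquad E=\bigoplus_{\ell'\le3\ell}\mathcal H_{\ell'} .$$

**Proposition 5.** *For $f\in E$ and $\chi\in V_h$,*
$$\|\mathcal Jf-f\|\le C(h\ell)^2\|f\|,\qquad\|\nabla\mathcal Jf\|\le C\ell\|f\|,\qquad\mathcal N(\mathcal Jf)\le C[f]_{S'},$$
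$$|r(f,\chi)|\le Ch\ell^2\|f\|\big(\|\chi\|+\ell^{-1}\|\nabla\chi\|\big)+C\ell^2[f]_{S'}\,\mathcal N(\chi).$$

*Proof.* The function $\mathcal Jf-If$ is supported on shape-regular triangles, and $W_j-1$ contains only terms of order at least two. With (1), this bounds $\|\mathcal Jf-f\|+h\|\nabla(\mathcal Jf-f)\|$ by $C(h\ell)^2[f]_{\mathbb S^2}$. The same quantity on $S$ is at most $C(h\ell)^2[f]_{S'}$. Since $[f]_{\mathbb S^2}\le C\|f\|$ on $E$, the first three estimates follow.

Write $\chi=\sum_x\chi_x+\chi'$, where the sum is over the cells farther than $3C_0h$ from the seams. Proposition 1 handles the sum. The remainder $\chi'$ is supported in $S$, and it differs from $\chi$ only on shape-regular triangles. So $\|\chi'\|+h\|\nabla\chi'\|\le C\mathcal N(\chi)$. Finally,
$$r(f,\chi')=\langle\nabla(\mathcal Jf-f),\nabla\chi'\rangle+\langle Hf-\mathcal J\mathcal Lf,\chi'\rangle,$$
and both terms are at most $C\ell^2[f]_{S'}\mathcal N(\chi)$. ∎

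### 5.2 Proof of the alignment

The seam term is too large for the usual perturbation argument. We remove the few directions in which it is large, and estimate the rest in a norm adapted to the spectral gaps.

*Proof of Theorem 5.1.* **An adapted norm.** Let $E'$ be the $L^2$-orthogonal complement of $\mathcal JE$ in $V_h$. For $v\in E'$, the component of $v$ in $E$ has norm at most $C(h\ell)^2\|v\|$. Hence $\|\nabla v\|^2\ge8\ell^2\|v\|^2$. The trace inequality $\|v\|_S^2\le Ch\|v\|\,\|v\|_{H^1}$ then gives
$$\mathcal N(v)\le C(h/\ell)^{1/2}\|\nabla v\|\qquad(v\in E').\tag{8}$$

Split $E$ into $O(\log n)$ blocks $E_b$ with weights $\omega_b$. One block is $\mathcal H_\ell$, with weight $1$. For each sign and each $\omega=1,2,4,\dots$, the degrees with $\omega\le\pm(\ell'-\ell)<2\omega$ form a block of weight $\omega$. Write $u\in V_h$ as $\mathcal Jf+u'$, with $f=\sum f_b\in E$ and $u'\in E'$, and set
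$$\|u\|_*^2=\sum_b\ell\omega_b\|f_b\|^2+\|\nabla u'\|^2 .$$
Note that $\ell\|u\|^2\le C\|u\|_*^2$.

**Removing the seams.** Put $\eta=(h\ell)^{1/2}$. For an orthonormal basis $(Y)$ of $E_b$, the sums $\sum_Y|\nabla^mY|^2$ are constant on the sphere, by rotation invariance. So the quadratic form $[f]_{S'}^2$ has trace at most $Ch\dim E_b\le Ch\ell\omega_b$ on $E_b$. Hence there is a subspace $E_b^0\subset E_b$, of codimension at most $\eta\ell$, on which
$$[f]_{S'}^2\le\frac{Ch\omega_b}{\eta}\|f\|^2=\frac{Ch}{\eta\ell}\|\mathcal Jf\|_*^2.\tag{9}$$
Let $V^0=\mathcal J\big(\bigoplus_bE_b^0\big)\oplus E'$. Let $\rho=C_1\eta\log n$ with $C_1$ large. Then $\rho\to0$, and $V^0$ has codimension at most $\rho\ell$ in $V_h$.

**Comparison with a rotation-invariant form.** Let $\lambda^*$ be the eigenvalue of $\mathcal L$ on $\mathcal H_\ell$, and let $\lambda=\lambda^*+\theta\ell$ with $|\theta|\le\frac14$. For $u=\mathcal Jf+u'$ and $v=\mathcal J\tilde f+v'$, put
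$$T(u,v)=\langle\nabla u,\nabla v\rangle-\lambda\langle u,v\rangle,\qquad T_0(u,v)=\langle(\mathcal L-\lambda)f,\tilde f\rangle+T(u',v').$$
On $\mathcal H_\ell$, the operator $\mathcal L-\lambda$ equals $-\theta\ell$. On every other block, its eigenvalues have the sign of $\ell'-\ell$ and size comparable to $\ell\omega_b$, because $\Lambda'=1+o(1)$ on the relevant range. On $E'$ we have $T(v,v)\ge\frac12\|\nabla v\|^2$. We claim that
$$|T(u,v)-T_0(u,v)|\le\rho\|u\|_*\|v\|_*\qquad(u,v\in V^0).\tag{10}$$

To prove this, start from
$$T(\mathcal Jf,\chi)=\langle\mathcal J(\mathcal L-\lambda)f,\chi\rangle+r(f,\chi).$$
Take $f\in E_b^0$ and $\chi=\mathcal J\tilde f$ with $\tilde f\in E_c^0$. Both forms are symmetric, so we may assume $\omega_b\le\omega_c$. The first term then differs from $\langle(\mathcal L-\lambda)f,\tilde f\rangle$ by at most
$$C(h\ell)^2\ell\omega_b\|f\|\|\tilde f\|\le C(h\ell)^2\|\mathcal Jf\|_*\|\chi\|_* .$$
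By Proposition 5 and (9), the second term is at most $C(h\ell/\eta)\|\mathcal Jf\|_*\|\chi\|_*$, and $h\ell/\eta=\eta$.

If instead $\chi\in E'$, the first term vanishes, and (8) and (9) give the same bound for the second. Summing over the blocks proves (10).

**Location of the cluster.** Let $\lambda^\pm=\lambda^*\pm2\rho\ell$. By (10):

- at $\lambda=\lambda^+$, the form $T$ is negative definite on $V^0\cap\mathcal J\bigoplus_{\ell'\le\ell}\mathcal H_{\ell'}$;
- at $\lambda=\lambda^-$, it is positive definite on $V^0\cap\big(\mathcal J\bigoplus_{\ell\le\ell'\le3\ell}\mathcal H_{\ell'}\oplus E'\big)$.

By the min-max principle, all but $2\rho\ell$ eigenvalues of the $\ell$-th cluster lie in $(\lambda^-,\lambda^+)$. Let $\Pi$ be the projection onto the span of their eigenfunctions, and let $U$ be the intersection of that span with $V^0$. Then $\dim U\ge2\ell+1-3\rho\ell$.

**The eigenfunctions.** Take $\theta=0$ and $u=\mathcal Jf+u'\in U$. For all $v\in V_h$,
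$$|T(u,v)|\le2\rho\ell\|u\|\|v\|\le C\rho\|u\|_*\|v\|_* .$$
Choose $v=\mathcal J\big(\sum_{\ell'}\operatorname{sgn}(\ell'-\ell)P_{\ell'}f\big)+u'$. It lies in $V^0$, because the sign is constant on each block. Moreover $\|v\|_*=\|u-\mathcal JP_\ell f\|_*$ and $T_0(u,v)\ge c\|v\|_*^2$.

By (10), $\|v\|_*\le C\rho\|u\|_*$. Since $\|u\|_*^2=\|v\|_*^2+\ell\|P_\ell f\|^2$, it follows that $\|u-\mathcal JP_\ell f\|\le C\rho\|P_\ell f\|$. With Proposition 5, this gives $\|u-P_\ell u\|\le C\rho\|u\|$. Summing over an orthonormal basis of $U$,
$$\alpha_\ell\ge\frac{\operatorname{tr}(P_\ell\Pi)}{2\ell+1}\ge1-C\rho.\tag{11}$$
This is the first assertion.

**Equivariance.** For a unit vector $f\in\mathcal H_\ell$,
$$\|\Omega_kf-k(\lambda^*)f\|\le C\rho+2\|f-\Pi f\| .$$
By (11), the mean square of the right side is $O(\rho)$. The function $Rf$ has the same law as $f$, so the triangle inequality gives the second assertion. ∎

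## 6 Conclusions

### 6.1 Comparison of the sampling schemes

| Sampling of $n$ points | Resolved bandwidth of the linear FEM Laplacian |
|---|---|
| Any sampling with circumradii $O(n^{-1/2})$ | at least $cn^{1/3}$ (classical) |
| HEALPix; equiangular with parallel diagonals | $\Theta(n^{1/3})$ (Theorem 3.1) |
| Best possible sampling | $n^{1/2-o(1)}$ (Theorem 5.1) |

The eigenvalue error of linear elements is harmless to the alignment as long as it depends only on the degree. On a structured sampling, curvature forces that error to vary with position or direction. With enough vertices per cell, the variation can be cancelled to any order.

### 6.2 Final considerations and future work

Theorem 5.1 is an existence result. Its constants depend on $\delta$ and are not estimated, so it does not yet provide a practical pixelization. It controls averages over each cluster, as the alignment of [1] does, and it allows a vanishing fraction of badly aligned eigenfunctions. We do not know whether every eigenfunction can be aligned in the same range, or whether some samplings have a resolved bandwidth of order exactly $\sqrt n$.
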